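\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Acc}{\operatorname{Acc}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\vo}{\mathsf{o}}
\newcommand{\vh}{\mathsf{h}}
\newcommand{\vz}{\mathsf{z}}

\begin{document}

\title{Fractal Accumulation Sets for Mini-Batch Iterates with Two Convex Piecewise-Affine Summands}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We show that definable potentials do not force the accumulation set of mini-batch stochastic approximation to be definable. For convex piecewise-affine summands with a compact solution set, and for all stepsizes with $\alpha_k=o(1/\log k)$ and $\sum_k\alpha_k^2=\infty$, we first identify the accumulation set. Almost surely, it is a minimal invariant set of a family of projected flows, and up to translation it does not depend on the stepsizes, the initial point, or the subgradient selection. We then prove that every self-affine set is similar to an affine section of such an accumulation set, already for two summands. In particular, there are two convex piecewise-affine summands on $\R^{28}$ for which the iterates almost surely accumulate on one fixed set of Hausdorff dimension $27.5$, for example when $\alpha_k=1/\sqrt{k+1}$.
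\end{abstract}

\section{Introduction}\label{sec:introduction}

For a finite sum $J:=\frac1n\sum_{i=1}^nf_i$ on $\R^d$, Bolte and Pauwels \cite{BP} analyze the mini-batch recursion
\begin{equation}\label{eq:recursion}
 w_{k+1}=w_k-\alpha_kd_k,\qquad d_k\in\frac1{|B_k|}\sum_{i\in B_k}D_i(w_k).
\end{equation}
Here the batches $B_k$ are independent and uniform among the nonempty subsets of $\{1,\dots,n\}$, and $D_i$ is a conservative field for $f_i$. For definable data and nonsummable steps $\alpha_k=o(1/\log k)$, they show that bounded iterates accumulate only at critical points. Kong \cite{Kong} disproved their conjecture that the iterates converge. His summands are $\phi(x)\pm x$ with $\phi(x)=\max\{|x|-1,0\}$, and for a particular sequence of positive steps satisfying
\begin{equation}\label{eq:steps}
 \alpha_k=o(1/\log k),\qquad \sum_k\alpha_k^2=\infty,
\end{equation}
the accumulation set is the whole plateau $[-1,1]$.

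Although convergence fails in that example, the accumulation set is still as simple as the data. We ask whether this must be so. Which part of the plateau do the iterates fill in higher dimension, and is that part definable?

We answer both questions for convex piecewise-affine summands. The sampling noise moves the iterates along a fixed subspace $V$, and the boundary of the plateau $P$ deflects them out of that subspace. The accumulation set is a minimal closed set that is stable under these two effects. It is a polytope when $\dim P\le2$. In general it can be a fractal, even for summands of Kong's form $\phi(w)\pm\langle e_1,w\rangle$. The reason is that the facets of $P$ can be arranged to run any given system of affine contractions, driven by scalar noise.

Fractals are known to appear in subgradient dynamics for two other reasons. First, they can be built into a nondefinable objective, as in the path-differentiable example of R\'ios-Zertuche \cite{RZ}; see also \cite{DD} for pathological Lipschitz dynamics. Second, stochastic gradient descent with a constant stepsize is an iterated function system, whose invariant measure may have fractal support \cite{Camuto}. In the examples of \cite{Camuto}, that structure depends on the stepsize and disappears when the stepsize is small. On the definable side, deterministic subgradient sequences converge for steps of order $1/k$ under the hypotheses of \cite{LaiSong,CS}. We know of no earlier example with definable data and vanishing steps whose accumulation set has noninteger dimension. Our description by minimal sets is in the spirit of the invariant control sets of degenerate diffusions \cite{Kliemann}. Its proof uses the stability of reflection in polyhedra \cite{DI,KV}.

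\vspace*{1em}
\noindent\textit{Notation}. We write $\Acc(\{w_k\})$ for the set of subsequential limits of $\{w_k\}$, $|\cdot|$ for the Euclidean norm, $\proj_P$ for the Euclidean projection onto $P$, $N_P$ for the normal cone, and $\dim_H$ for Hausdorff dimension. A convex piecewise-affine function is a maximum of finitely many affine functions. If $G$ is such a function, possibly plus the indicator of a polytope, then its \emph{flow} is the semigroup of solutions of $\dot z\in-\partial G(z)$. Solutions are unique, the flow maps are nonexpansive, and the right derivative of a solution exists and satisfies the inclusion at every time \cite{Brezis}. If $G$ is bounded below, the flow reaches a minimizer in finite time, since $\partial G$ takes finitely many values. Given a family of flows, a \emph{path} is a concatenation of finitely many of their arcs, and its endpoint is said to be \emph{reachable} from its starting point.

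\vspace*{1em}
\noindent\textit{Organization}. Section~\ref{sec:results} introduces minimal sets and states the two theorems. They are proved in Sections~\ref{sec:structure} and~\ref{sec:fractal}. Section~\ref{sec:discussion} discusses their scope.

\vspace*{1em}
\noindent\textit{AI Usage}. The results and the text of this paper were produced by an AI model.

\section{Setting and main results}\label{sec:results}

This section attaches a deterministic family of flows to the finite sum and states our results in terms of it.

Throughout, $f_1,\dots,f_n$ are convex and piecewise affine, $D_i=\partial f_i$, and the \emph{plateau} $P:=\operatorname{argmin}J$ is nonempty and compact, hence a polytope. A \emph{run} is a sequence satisfying \eqref{eq:recursion} in which $w_0$ is deterministic and $d_k$ is a function of $B_0,\dots,B_k$. This covers every selection rule that does not look ahead, including the minimum-norm rule of \cite{Kong}.

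The $f_i$ are convex and their sum is constant on $P$, so each of them is affine on $P$. Hence there are unique vectors $a_i\in\operatorname{span}(P-P)$ such that
\begin{equation}\label{eq:slopes}
 f_i(z')-f_i(z)=\langle a_i,z'-z\rangle\qquad(z,z'\in P),
\end{equation}
and $\sum_ia_i=0$. Define the \emph{noise space} $V:=\operatorname{span}\{a_1,\dots,a_n\}$. For $v\in V$, let $\Phi^v_t:P\to P$ be the flow of
\[
 \dot z\in v-N_P(z).
\]
Note that $\Phi_1^{tv}=\Phi^v_t$ for $t\ge0$. A nonempty closed set $A\subseteq P$ is \emph{invariant} if $\Phi^v_t(A)\subseteq A$ for all $v\in V$ and $t\ge0$. It is \emph{minimal} if, in addition, no proper subset of $A$ is invariant.

For example, let $V$ be the horizontal axis of $\R^2$. If $P=[0,1]^2$, then the minimal sets are the horizontal chords of $P$. If $P$ is the triangle with vertices $(0,0)$, $(2,1)$, $(1,3)$, then the only minimal set is $P\cap\{z_2\le1\}$.

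The first theorem identifies the accumulation set.

\begin{theorem}\label{thm:structure}
Let the stepsizes satisfy \eqref{eq:steps}.
\begin{enumerate}
\item[(a)] Every run is almost surely bounded, and $\Acc(\{w_k\})$ is almost surely a minimal set.
\item[(b)] Any two minimal sets are translates of each other. If two runs use the same stepsizes and batches, then their difference converges almost surely.
\item[(c)] The minimal sets are points if and only if $V=\{0\}$. They equal $P$ if $\dim V=\dim P$, and they are polytopes if $\dim V=\dim P-1$. In particular, they are polytopes whenever $\dim P\le2$.
\end{enumerate}
\end{theorem}

A nonempty compact set $K\subset\R^m$ is \emph{self-affine} if $K=\bigcup_{i=1}^{\ell}\theta_i(K)$ for some affine contractions $\theta_1,\dots,\theta_\ell$ \cite{Hutchinson}. The second theorem shows that every such set occurs inside an accumulation set.

\begin{theorem}\label{thm:fractal}
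Let $K\subset\R^m$ be self-affine. There are an integer $d$, a convex piecewise-affine function $\phi:\R^d\to[0,\infty)$ with compact zero set, and a compact set $A\subset\R^d$ such that the following hold for
\begin{equation}\label{eq:summands}
 f_1(w):=\phi(w)+\langle e_1,w\rangle,\qquad f_2(w):=\phi(w)-\langle e_1,w\rangle.
\end{equation}
\begin{enumerate}
\item[(a)] For all stepsizes satisfying \eqref{eq:steps} and every run, $\Acc(\{w_k\})=A$ almost surely.
\item[(b)] The intersection of $A$ with some affine subspace is similar to $K$.
\item[(c)] $\dim_HA=d-2m+1+\dim_HK$.
\end{enumerate}
Moreover, for every $\delta\in(0,1/2]$ there is such an example with $d=28$ and $\dim_HA=27+\delta$, and its set $A$ is not definable in any o-minimal structure.
\end{theorem}

\section{Proof of Theorem~\ref{thm:structure}}\label{sec:structure}

This section shows that the accumulation set is invariant, and that a run which comes close to an invariant set at a late time stays close to it forever.

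Let $\cF_k:=\sigma(B_0,\dots,B_{k-1})$, and let $L$ be a common Lipschitz constant of the $f_i$. For a batch $B$, write $f_B$ and $a_B$ for the averages of $f_i$ and $a_i$ over $i\in B$. Then $d_k\in\partial f_{B_k}(w_k)$, and symmetry gives $\E f_{B_k}=J$ and $\E a_{B_k}=0$.

We begin with a standard attraction estimate, included because we do not assume boundedness.

\begin{lemma}\label{lem:attraction}
Almost surely, $\dist(w_k,P)\to0$.
\end{lemma}

\begin{proof}
By Hoffman's bound \cite{Hoffman}, $J-\min J\ge\mu\dist(\cdot,P)$ for some $\mu\in(0,L]$. Put $r_k:=\dist(w_k,P)$ and
\[
 \zeta_k:=\frac{f_{B_k}(w_k)-f_{B_k}(\proj_Pw_k)}{r_k},
\]
with $\zeta_k:=\mu$ if $r_k=0$. Then $|\zeta_k|\le L$ and $\E[\zeta_k\mid\cF_k]\ge\mu$. Fix $\delta>0$. If $r_k\ge\delta$ and $\alpha_kL^2\le\mu\delta/2$, then convexity gives
\begin{equation}\label{eq:drift}
 r_{k+1}\le\bigl(r_k^2-2\alpha_kr_k\zeta_k+\alpha_k^2L^2\bigr)^{1/2}
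 \le r_k+\alpha_k\Bigl(\frac\mu2-\zeta_k\Bigr)-\frac{\mu\alpha_k}4.
\end{equation}
Let $\lambda_l:=\mu/(L^2\sup_{k\ge l}\alpha_k)$, so that $\lambda_l/\log l\to\infty$. For $k\ge l$, Hoeffding's lemma gives $\E[e^{\lambda_l\alpha_k(\mu/2-\zeta_k)}\mid\cF_k]\le1$. The maximal inequality for nonnegative supermartingales yields
\[
 \Pp\Bigl(\sup_{l'\ge l}\sum_{k=l}^{l'}\alpha_k\Bigl(\frac\mu2-\zeta_k\Bigr)>\delta\Bigr)\le e^{-\lambda_l\delta},
\]
which is summable in $l$. By the Borel--Cantelli lemma and \eqref{eq:drift}, almost surely for all large $l$,
\[
 r_l,\dots,r_{l'}\ge\delta\quad\Longrightarrow\quad r_{l'+1}\le r_l+\delta-\frac\mu4\sum_{k=l}^{l'}\alpha_k.
\]
Since $\sum_k\alpha_k=\infty$, we have $r_k<\delta$ infinitely often. Since $r_{k+1}-r_k\to0$, the same implication then gives $\limsup_kr_k\le2\delta$. Let $\delta\to0$ along a sequence.
\end{proof}

The next lemma is a continuous-time form of the perceptron cycling theorem \cite{BL}. The estimate and the type of Lyapunov function are known from the theory of polyhedral Skorokhod maps \cite{DI,KV}. We prove the version that we need. Its constant does not depend on the length of the time interval.

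\begin{lemma}[Confinement]\label{lem:confinement}
For every finite set $\cN\subset\R^d$ there is a constant $C$ with the following property. If $\eps>0$ and $\eta:[0,T]\to\R^d$ is absolutely continuous with
\[
 -\dot\eta(t)\in\operatorname{cone}\{\nu\in\cN:\langle\nu,\eta(t)\rangle\ge-\eps\}\quad\text{for a.e. }t,
\]
then $|\eta(T)|\le|\eta(0)|+C\eps$.
\end{lemma}

\begin{proof}
We may assume that $\cN$ contains a nonzero vector. Let $Y$ range over the subspaces spanned by subsets of $\cN$, including $\{0\}$, and let $\Pi_Y$ be the orthogonal projection onto $Y^\perp$. Let $\beta>0$ be the least value of $|\Pi_Y\nu|$ over all $Y$ and $\nu\in\cN\setminus Y$, and let $R:=\max_{\nu\in\cN}|\nu|$. Choose $0=c_0<\dots<c_d$ with $\beta(c_{j+1}^2-c_j^2)^{1/2}>1+Rc_j$, and set
\[
 U(\eta):=\max_Y\bigl\{\eps^2c_{\dim Y}^2+|\Pi_Y\eta|^2\bigr\}.
\]
Suppose that $Y$ attains the maximum at $\eta$, that $j=\dim Y$, and that $\nu\in\cN$ satisfies $\langle\nu,\eta\rangle\ge-\eps$. We claim that $\langle\nu,\Pi_Y\eta\rangle\ge0$. This is clear if $\nu\in Y$. Otherwise, comparison with $\{0\}$ gives $|\eta-\Pi_Y\eta|\le\eps c_j$, and hence $\langle\nu,\Pi_Y\eta\rangle\ge-\eps(1+Rc_j)$. Comparison with $Y+\R\nu$ gives
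\[
 \frac{\langle\nu,\Pi_Y\eta\rangle^2}{|\Pi_Y\nu|^2}\ge\eps^2(c_{j+1}^2-c_j^2),
\]
and hence $|\langle\nu,\Pi_Y\eta\rangle|>\eps(1+Rc_j)$. The claim follows.

For a.e.\ $t$, the derivative of $U(\eta(t))$ equals $2\langle\dot\eta,\Pi_Y\eta\rangle$ for any maximizing $Y$, so it is nonpositive. Thus $|\eta(T)|^2\le U(\eta(T))\le U(\eta(0))\le|\eta(0)|^2+\eps^2c_d^2$.
\end{proof}

We use this bound to compare a run with an arbitrary path of the flows $\Phi^v$.

\begin{lemma}[Tracking]\label{lem:tracking}
There is a constant $C$ such that, on every sample path with $\dist(w_k,P)\to0$, there are numbers $\eps_l\to0$ with the following property. Let $l$ be sufficiently large, let $l'>l$ and $z_l\in P$, and put $z_{k+1}:=\Phi_1^{v_k}(z_k)$ for some $v_l,\dots,v_{l'-1}\in V$. Then
\[
 |w_{l'}-z_{l'}|\le|w_l-z_l|+C(\eps_l+\Delta),\qquad
 \Delta:=\max_{l\le k<l'}\Bigl|\sum_{i=l}^k(\alpha_ia_{B_i}+v_i)\Bigr|.
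\]
\end{lemma}

\begin{proof}
Each $p\in P$ is the center of arbitrarily small open balls on which $\partial f_i(\cdot)\subseteq\partial f_i(p)$ for all $i$. Any choice of such balls, one for each $p$, covers a neighborhood of the compact set $P$. Hence, for large $k$, there are $p_k\in P$ with $d_k\in\partial f_{B_k}(p_k)$ and $|w_k-p_k|\to0$. The subgradient inequality and \eqref{eq:slopes} give
\[
 d_k-a_{B_k}\in N_P(p_k).
\]
Put $\eps_l:=\sup_{k\ge l}(|w_k-p_k|+L\alpha_k)$.

For $t\in[k,k+1]$, let $w(t)$ interpolate $w_k$ and $w_{k+1}$ linearly, and let $z(t):=\Phi_{t-k}^{v_k}(z_k)$. Let $h$ be continuous, with $h(l)=0$ and $\dot h=\alpha_ka_{B_k}+v_k$ on $(k,k+1)$. On this interval, $\eta:=w-z+h$ satisfies
\[
 -\dot\eta\in N_P(p_k)-N_P(z(t)),\qquad|\eta-(p_k-z(t))|\le\eps_l+\Delta.
\]
Write $P=\{z:\langle\nu_j,z\rangle\le b_j\text{ for all }j\}$ with finitely many unit vectors $\nu_j$. If constraint $j$ is active at $p_k$, then $\langle\nu_j,\eta\rangle\ge-\eps_l-\Delta$. If it is active at $z(t)$, then $\langle-\nu_j,\eta\rangle\ge-\eps_l-\Delta$. Lemma~\ref{lem:confinement} with $\cN=\{\pm\nu_j\}$ and the bound $|h|\le\Delta$ give the result.
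\end{proof}

The divergence of $\sum_k\alpha_k^2$ lets the noise imitate each flow infinitely often.

\begin{lemma}[Invariance]\label{lem:invariance}
Almost surely, $\Acc(\{w_k\})$ is invariant.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:attraction}, this set is almost surely a nonempty closed subset of $P$. Fix $v\in V$, $\delta>0$, and an open ball $U$. For each $l$, let $l'$ be the first index with $\Sigma_l:=\sum_{l\le k<l'}\alpha_k^2\ge1$, and put $v_k:=\alpha_k^2v/\Sigma_l$. With this choice, $z_{l'}=\Phi_1^v(z_l)$ in Lemma~\ref{lem:tracking}. Let $E_l$ be the event that $\Delta<\delta$. It is independent of $\cF_l$.

The vectors $a_{B_k}$ are independent, identically distributed, bounded, and centered, and their covariance has range $V$. Also $\alpha_k\to0$ and $\Sigma_l\to1$. Consider the polygonal line that makes the increment $\alpha_ka_{B_k}$ in time $\alpha_k^2/\Sigma_l$, for $l\le k<l'$. By the invariance principle for triangular arrays \cite{Prokhorov}, it converges in law as $l\to\infty$ to a nondegenerate Brownian motion $W$ in $V$. Since $\Pp(\sup_{t\le1}|W_t+tv|<\delta)>0$, there is $p>0$ with $\Pp(E_l)\ge p$ for all large $l$.

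Let $H_j:=\bigcup_{l\ge j}(\{w_l\in U\}\cap E_l)$. For large $l\ge j$ we have $\Pp(H_j\mid\cF_l)\ge p\mathbf 1_{\{w_l\in U\}}$, and the left side tends almost surely to $\mathbf 1_{H_j}$ by L\'evy's zero--one law. Thus, almost surely, if $w_l\in U$ infinitely often, then $\{w_l\in U\}\cap E_l$ occurs infinitely often.

Apply this to all rational balls $U$, all rational $\delta>0$, and a countable dense set of vectors $v\in V$. For $z\in\Acc(\{w_k\})$, Lemma~\ref{lem:tracking} with $z_l=z$ then shows that $\Phi_1^v(z)\in\Acc(\{w_k\})$ for these $v$. Monotonicity of $N_P$ gives $|\Phi_1^v(z)-\Phi_1^{v'}(z)|\le|v-v'|$, so the conclusion extends to all $v\in V$.
\end{proof}

The last ingredient concerns two points moved by the same flows.

\begin{lemma}\label{lem:pairs}
If $M\subseteq P\times P$ is minimal for the flows $(\Phi_t^v,\Phi_t^v)$, $v\in V$, then $z-z'$ is constant over $(z,z')\in M$.
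\end{lemma}

\begin{proof}
By nonexpansiveness, the minimizers of $|z-z'|$ on $M$ form an invariant set, so $|z-z'|$ is constant on $M$. Take an arc $(z(t),z'(t))$ of one flow in $M$ and a time $t>0$ at which it is differentiable. Put $\nu:=v-\dot z\in N_P(z)$ and $\nu':=v-\dot z'\in N_P(z')$. Differentiating $|z-z'|^2$ gives
\[
 \langle\nu,z-z'\rangle+\langle\nu',z'-z\rangle=0.
\]
Both terms are nonnegative, so both vanish. Therefore $\nu$ and $\nu'$ both lie in $N_P(z)\cap N_P(z')$. The two-sided derivative of a curve in $P$ is orthogonal to the normal cone, so $\dot z$ and $\dot z'$ are orthogonal to $\nu'-\nu=\dot z-\dot z'$. Hence $\dot z=\dot z'$. Each nonempty level set of $z-z'$ in $M$ is thus invariant, and so it equals $M$.
\end{proof}

These lemmas combine as follows.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
(a) Boundedness follows from Lemma~\ref{lem:attraction}. By Lemma~\ref{lem:invariance}, compactness, and Zorn's lemma, $\Acc(\{w_k\})$ almost surely contains a minimal set $A$. Apply Lemma~\ref{lem:tracking} with $v_k=-\alpha_ka_{B_k}$ and with $z_l$ a point of $A$ nearest to $w_l$. Then $\Delta=0$ and all $z_k$ lie in $A$, so
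\[
 \sup_{l'>l}\dist(w_{l'},A)\le\dist(w_l,A)+C\eps_l.
\]
The right side tends to zero along a subsequence. Hence $\Acc(\{w_k\})=A$.

(b) Let $A$ and $A'$ be minimal. Then $A\times A'$ contains a set $M$ as in Lemma~\ref{lem:pairs}. The two projections of $M$ are invariant, so they equal $A$ and $A'$, which are therefore translates. Next, a pair of runs with the same batches is a run for the summands $f_i(w)+f_i(w')$. These have plateau $P\times P$ and noise space $\{(v,v):v\in V\}$. By (a) and Lemma~\ref{lem:pairs}, the difference of the two runs is almost surely bounded and has a single accumulation point.

(c) A point $z$ is fixed by all the flows exactly when $V\subseteq N_P(z)$. Since $V\subseteq\operatorname{span}(P-P)$, this means that $V=\{0\}$. Every segment in $P$ parallel to $V$ is an arc of a flow, so every invariant set satisfies $A=P\cap(A+V)$. This gives $A=P$ if $\dim V=\dim P$. By (a) and (b), a minimal set is a translate of the accumulation set of a bounded sequence with vanishing increments, so it is connected. If $\dim V=\dim P-1$, it is therefore the intersection of $P$ with a closed slab.
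\end{proof}

\section{Proof of Theorem~\ref{thm:fractal}}\label{sec:fractal}

This section first encodes any finite family of convex piecewise-affine flows in one polytope with a one-dimensional noise space. It then builds a family of flows that generates $K$.

\begin{lemma}[Reduction to one noise direction]\label{lem:reduction}
Let $G_1,\dots,G_N:\R^D\to[0,\infty)$ be convex and piecewise affine. Let $S$ be the closure of the set of points reachable from a point $\omega^\bullet$ by their flows.
\begin{enumerate}
\item[(i)] The set $S$ is compact.
\item[(ii)] Suppose that $\omega^\bullet$ is reachable from every point within distance $1$ of it. Then there is a full-dimensional polytope $P\subset\R^3\times\R^D$ that has exactly one minimal set $A$ for $V=\R e_1$. Moreover,
\[
 O\times S\subseteq A\subseteq\R^3\times S
\]
for some nonempty open set $O\subset\R^3$.
\end{enumerate}
\end{lemma}

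\begin{proof}
(i) The slope $\nu$ of an affine piece of $G_j$ that is active at $\omega$ satisfies $\langle\nu,\omega\rangle\ge G_j(\omega)-G_j(0)\ge-G_j(0)$. Lemma~\ref{lem:confinement} therefore bounds all paths from $\omega^\bullet$.

(ii) The flows preserve $S$ and, being nonexpansive, also its closed $1$-neighborhood. Let $Q$ be a cube containing this neighborhood. Multiplying the $G_j$ by a positive constant only changes the speed of the flows, so we may assume that $G_j\le1/8$ on $Q$. Put $G_0:=0$. For $z=(\sigma,\tau,\omega)\in\R^2\times\R^D$, define
\[
 g_+(z):=-\sigma+\max_{0\le j\le N}\Bigl\{j\tau-\frac{j^2}2+G_j(\omega)\Bigr\},\qquad
 g_-(z):=2|\sigma-\tau|+|\sigma+\tau|.
\]
Let $Z:=[-4N,4N]^2\times Q$ and $H:=1+\max_Z(|g_+|+|g_-|)$, and set
\[
 P:=\{(u,z)\in\R\times Z:\ g_-(z)-H\le u\le H-g_+(z)\}\supseteq[-1,1]\times Z.
\]

We first show that $P\cap(\R^3\times S)$ is invariant. Along the flows $\Phi^{\pm e_1}$, the form of the constraints gives
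\[
 -\dot\omega\in\sum_{j=1}^N\R_+\partial G_j(\omega)+N_Q(\omega).
\]
Let $\bar\omega$ be a point of $S$ nearest to $\omega$. The flow of $G_j$ from $\bar\omega$ stays in $S$. Its initial velocity is $-\bar g$ for some $\bar g\in\partial G_j(\bar\omega)$, and so $\langle\bar g,\omega-\bar\omega\rangle\ge0$. By monotonicity, $\langle g,\omega-\bar\omega\rangle\ge0$ for every $g\in\partial G_j(\omega)$. The same holds for $g\in N_Q(\omega)$, since $\bar\omega\in Q$. Thus $\frac{d}{dt}\dist(\omega,S)^2=2\langle\dot\omega,\omega-\bar\omega\rangle\le0$ almost everywhere, which proves invariance.

We next show that every path of $g_+$ and $g_-$ in $Z$ is the projection of a path of $\Phi^{\pm e_1}$. The coordinate $u$ can be moved freely within $P$ while $z$ is fixed. If $\dot z=-g$ with $g\in\partial g_+(z)$, then the curve $(H-g_+(z),z)$ has velocity
\[
 (|g|^2,-g)=(1+|g|^2)e_1-(1,g)\quad\text{a.e.},
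\]
and $(1,g)$ is normal to $P$ along this curve. So the curve is a time change of an arc of $\Phi^{e_1}$. In the same way, the flow of $g_-$ lifts to $\Phi^{-e_1}$ on the lower boundary $u=g_-(z)-H$.

Three moves are therefore available.
\begin{itemize}
\item If $|\tau-j|\le1/4$, then the $j$th term attains the maximum in $g_+$. The flow of $g_+$ then moves $(\sigma,\tau)$ with velocity $(1,-j)$ and moves $\omega$ by the flow of $G_j$.
\item If $\sigma>\tau\ge0$, then the flow of $g_-$ moves $(\sigma,\tau)$ with velocity $(-3,1)$ and fixes $\omega$.
\item Run to its end, the flow of $g_-$ brings $(\sigma,\tau)$ to the origin without increasing its norm, and fixes $\omega$.
\end{itemize}
For $1\le j\le N$ and $0\le t\le1/(4N)$, the loop
\[
 (0,0)\xrightarrow{\,g_+\,}(4N,0)\xrightarrow{\,g_-\,}(4N-3j,j)\xrightarrow{\,g_+\,}(4N-3j+t,\,j-jt)\xrightarrow{\,g_-\,}(0,0)
\]
stays in the disc of radius $4N$ and applies the time-$t$ flow of $G_j$ to $\omega$. Concatenating such loops reproduces every path of $G_1,\dots,G_N$ that starts within distance $1$ of $S$. Also, the first two moves take $(0,0)$ to any point of the open triangle $\mathcal T$ with vertices $(0,0)$, $(4N,0)$, $(N,N)$ while fixing $\omega$. Let $A$ be the closure of the set reachable from $w^\bullet:=(0,0,0,\omega^\bullet)$. Then $A$ is invariant, and the stated inclusions hold with $O=(-1,1)\times\mathcal T$.

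Finally, the same moves and the hypothesis show that $w^\bullet$ is reachable from every point of $P$ within distance $1$ of it. Given $w\in P$ farther away, let $w'$ be the point of the segment $[w^\bullet,w]$ at distance $1$ from $w^\bullet$. Let $\Theta$ be a composition of flow maps with $\Theta(w')=w^\bullet$. Then
\[
 |\Theta(w)-w^\bullet|\le|w-w'|=|w-w^\bullet|-1.
\]
By iteration, $w^\bullet$ is reachable from all of $P$. Every invariant set thus contains $A$, so $A$ is the only minimal set.
\end{proof}

From now on, fix $K=\bigcup_{i=1}^\ell\theta_i(K)$. Replacing the $\theta_i$ by all their compositions of some fixed length, we may assume that their linear parts have norm at most $1/4$. Identify $\R^m$ with $\R^m\times\{0\}\subset\R^{2m}$. We need an explicit factorization into projections; see \cite{Oikhberg} for general results of this kind.

\begin{lemma}\label{lem:projections}
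For each $i$, there are affine subspaces $F_{i1},\dots,F_{i4}$ of $\R^{2m}$ such that $\theta_i=\proj_{F_{i4}}\circ\cdots\circ\proj_{F_{i1}}$ on $\R^m$.
\end{lemma}

\begin{proof}
For a matrix $T$ and a vector $b$, project $(\xi,0)$ successively onto
\[
 \{(\eta,\eta):\eta\in\R^m\},\quad\{0\}\times\R^m,\quad\{(T\eta+b,\eta):\eta\in\R^m\},\quad\R^m\times\{0\}.
\]
The first two projections give $(0,\xi/2)$. After the last two, the first component is
\[
 \tfrac12T(I+T^\top T)^{-1}\xi+(I+TT^\top)^{-1}b.
\]
The function $t/(2+2t^2)$ maps $[0,1]$ onto $[0,1/4]$. A singular value decomposition therefore gives a $T$ that produces the linear part of $\theta_i$. Then take $b=(I+TT^\top)\theta_i(0)$.
\end{proof}

Projections are easy to realize by flows. For an affine subspace $F$, let $\psi_F(x)$ be the $\ell^1$ norm of $x-\proj_Fx$ in a fixed orthonormal basis of the normal space. The flow of $\psi_F$ reaches $\proj_Fx$ by time $\dist(x,F)\le\psi_F(x)$ and then stops. The difficulty is that a path may interrupt a flow, which would fill the gaps of $K$. To control interruptions, we let a token travel on a directed graph, and we tie each flow to one edge. Encoding an automaton in a piecewise-constant vector field is a familiar idea \cite{AMP}. Here the fields must be convex subdifferentials, and they may be applied in any order.

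Fix $x^\bullet\in K$ and a point $x^\circ\in\R^{2m}$ that is strictly larger in every coordinate than every point of $K$. Put $\chi(x):=\|x-x^\circ\|_1$. The graph has edges $(p,q)$ with labels $\psi_{pq}:\R^{2m}\to[0,\infty)$, and consists of
\begin{itemize}
\item a directed path $\vo\to\vo'\to\vh\to\vz$, with labels $\|\cdot-x^\bullet\|_1$, $0$, $0$;
\item for each $i\le\ell$, a directed cycle from $\vh$ to $\vh$ through eight new vertices, with labels
\[
 0,\ \psi_{F_{i1}},\ 0,\ \psi_{F_{i2}},\ 0,\ \psi_{F_{i3}},\ 0,\ \psi_{F_{i4}},\ 0.
\]
\end{itemize}
There are $r:=8\ell+4$ vertices. Any two are joined by at most one edge, and no edge leaves $\vz$.

Let $X$ be the closure of the set reachable from $x^\bullet$ by the flows of the labels and of $\chi$. It is compact by Lemma~\ref{lem:reduction}(i). It contains $K$, because the images of $x^\bullet$ under compositions of the $\theta_i$ are dense in $K$. Dilating $K$, $x^\bullet$, $x^\circ$, and the $F_{ij}$ by a common factor dilates $X$, and the values of these functions on $X$, by that factor. We may therefore assume that
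\begin{equation}\label{eq:small}
 \psi_{pq}\le\eps\quad\text{and}\quad\chi\le\eps\quad\text{on }X,\qquad\text{where }\eps:=\frac1{200r}.
\end{equation}

Let $K^+$ be the union of the forward orbits of the points of $K$ under the flow of $\chi$. These orbits end at $x^\circ$ by time $\eps$, so $K^+$ is a Lipschitz image of $K\times[0,\eps]$, and is compact. For a short time the flow translates $K$ in the direction $(1,\dots,1)\notin\R^m$, so $K^+$ contains a bi-Lipschitz copy of $K\times[0,1]$. Taking a product with an interval adds one to the Hausdorff dimension \cite[Chapter~7]{Falconer}. Hence
\begin{equation}\label{eq:Kplus}
 \dim_HK^+=\dim_HK+1.
\end{equation}

We attach a set $X_p\subseteq X$ to each vertex $p$. Put
\[
 X_{\vo}:=X,\qquad X_{\vo'}:=\{x^\bullet\},\qquad X_{\vh}:=K,\qquad X_{\vz}:=K^+.
\]
On the $i$th cycle, let $K_{i0}:=K$ and $K_{ij}:=\proj_{F_{ij}}K_{i,j-1}$, so that $K_{i4}\subseteq K$. If $(p,q)$ is the edge that carries $\psi_{F_{ij}}$, let $X_q:=K_{ij}$, and let $X_p$ be the union of the forward orbits of the points of $K_{i,j-1}$ under the flow of $\psi_{F_{ij}}$. Then, for every edge $(p,q)$,
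\begin{equation}\label{eq:edge}
 \text{the flow of $\psi_{pq}$ preserves $X_p$ and $X_q$, and maps $X_p$ into $X_q$ by time $\eps$.}
\end{equation}
For an edge with label $0$, this just says that $X_p\subseteq X_q$.

We now define the family of flows. Its state is
\[
 \omega=(s,c,x,y)\in\R^r\times\R\times\R^{2m}\times\R^{2m},\qquad\omega^\bullet:=(e_{\vo},0,x^\bullet,0).
\]
The vector $s$ is the token, and $s=e_p$ means that it sits at the vertex $p$. The scalar $c$ is a cost, which grows when a flow is used in the wrong place. The register $x$ holds the data. The coordinates $y$ will be nonzero only when $x\in K^+$, and their role is to make this part of the reachable set dominate in dimension. With $\pi:=\|y\|_1-c$, the functions are
\begin{equation}\label{eq:family}
\begin{aligned}
 G_{pq}&:=\max\{0,\ 1+s_p-s_q+\psi_{pq}(x),\ 2-2s_q+\pi\}&&\text{for each edge }(p,q),\\
 G_{\vo}&:=\max\{c,\ \|s-e_{\vo}\|_1+\pi\},\\
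 G_{\vz}&:=\max\{\chi(x),\ \|s-e_{\vz}\|_1+\pi\},\\
 G_{\vz,i}&:=\max\{2\eps-y_i,\ c+\chi(x),\ \|s-e_{\vz}\|_1+\pi\}&&\text{for }1\le i\le2m,\\
 G^b&:=\max\{0,\ 2-\langle b,s\rangle+\pi\}&&\text{for }b=0\text{ and each }b=e_p.
\end{aligned}
\end{equation}
All of them are convex and piecewise affine. They are also nonnegative; for $G_{\vo}$ and $G_{\vz,i}$, add the last two terms. Let $S$ be the closure of the set reachable from $\omega^\bullet$.

The next lemma records what the flows do when they are used in the intended order.

\begin{lemma}[Reachable states]\label{lem:reachable}
The point $\omega^\bullet$ is reachable from every point within distance $1$ of it. Moreover, there are nonempty open sets $W\subset\R^{r+1}$ and $W'\subset\R^{2m}$ such that
\[
 \{(e_{\vh},0)\}\times K\times\{0\}\subseteq S,\qquad W\times K^+\times W'\subseteq S.
\]
\end{lemma}

\begin{proof}
By uniqueness, the flow of a maximum coincides with the flow of one of its terms for as long as that term attains the maximum along the latter flow.

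Start from $(e_p,0,x,0)$ and follow the middle term of $G_{pq}$. At time $t\le1$ we have $s=(1-t)e_p+te_q$, and the three terms equal $0$, $2-2t+\psi_{pq}(x(t))$, and $2-2t$. So at time $1$ the flow of $G_{pq}$ arrives at $(e_q,0,x',0)$, where $x'$ is the time-$1$ image of $x$ under the flow of $\psi_{pq}$. Following the edges of the graph and taking closures shows that $S$ contains $(e_{\vh},0,x,0)$ and $(e_{\vz},0,x,0)$ for all $x\in K$.

The flow of $G_{\vo}$ takes any state $(s,c,x,y)$ to the minimizer $(e_{\vo},0,x,0)$ in finite time. If $|x-x^\bullet|\le1$, then $G_{\vo\vo'}$ followed by $G_{\vo}$ takes this state to $\omega^\bullet$. This proves the first claim.

From $(e_{\vz},0,x,0)$, the flow of $G_{\vz}$ follows $\chi$, so $S$ contains these states for all $x\in K^+$. For $y=0$ and $(s,c)$ near $(e_{\vz},0)$, the flow of $G^b$ moves $(s,c)$ with velocity $(b,1)$ and fixes $(x,y)$. These $r+1$ velocities are linearly independent. Hence $W\times K^+\times\{0\}\subseteq S$ for some nonempty open set $W$ on which $c>0$ and $\|s-e_{\vz}\|_1+c<\eps/2$. If $(s,c,x)\in W\times K^+$ and $\|y\|_1\le\eps/2$, then the first term of $G_{\vz,i}$ attains the maximum, so its flow increases $y_i$ alone. We can thus take $W'=\{y\in(0,\infty)^{2m}:\|y\|_1<\eps/2\}$.
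\end{proof}

For the opposite inclusions, fix an arbitrary path $\omega(t)$ of the family \eqref{eq:family} with $\omega(0)=\omega^\bullet$. At almost every time, $-\dot\omega$ is a convex combination of subgradients of the maximal terms of the function in use. Choose the weights measurably, and name them as follows:
\[
\begin{array}{c|cccccc}
 \text{term}&\text{the one with }\pi&1+s_p-s_q+\psi_{pq}&c&c+\chi&\chi&2\eps-y_i\\ \hline
 \text{weight}&\gamma&\lambda_{pq}&\rho_{\vo}&\rho_{\vz}&\kappa&\mu_i
\end{array}
\]
Terms of the functions not in use have weight zero, and all weights are zero on the exceptional null set. Almost everywhere,
\begin{equation}\label{eq:dynamics}
 \Bigl\|\dot s-\sum_{(p,q)}\lambda_{pq}(e_q-e_p)\Bigr\|_\infty\le2\gamma,\qquad
 \dot c=\gamma-\rho_{\vo}-\rho_{\vz},\qquad
 \dot y_i\in\mu_i-\gamma\,\partial|\cdot|(y_i).
\end{equation}
On each arc, $x$ follows the flow of $\psi_{pq}$ at rate $\lambda_{pq}$, follows the flow of $\chi$ at rate $\rho_{\vz}+\kappa$, or stays fixed. In particular, $x\in X$ at all times.

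A term with positive weight is maximal. Comparing it with the other terms of its function and using \eqref{eq:small} gives
\begin{equation}\label{eq:active}
\begin{aligned}
 \lambda_{pq}>0&\ \Longrightarrow\ s_p+s_q\ge1-c-\eps\ \text{ and }\ s_p-s_q\ge-1-\eps,\\
 \rho_{\vo}>0&\ \Longrightarrow\ \|s-e_{\vo}\|_1\le2c,\\
 \rho_{\vz}>0&\ \Longrightarrow\ \|s-e_{\vz}\|_1\le2c+\eps\ \text{ and }\ c\ge0,\\
 \kappa>0&\ \Longrightarrow\ \|s-e_{\vz}\|_1\le c+\eps,\\
 \mu_i>0&\ \Longrightarrow\ \|s-e_{\vz}\|_1\le c+2\eps\ \text{ and }\ y_i+c\le2\eps.
\end{aligned}
\end{equation}
In the third line, $c\ge0$ follows by adding $c+\eps\ge2\eps-y_i$ and $c+\eps\ge|y_i|-c$. By \eqref{eq:dynamics} and \eqref{eq:active}, neither $c$ nor $y_i$ can decrease while it is negative. Hence $c\ge0$ and $y_i\ge0$ throughout.

We first show that, while the cost is small, only the flows near the token can act on the register.

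\begin{lemma}[Localization]\label{lem:localization}
Suppose that $c(t)\le4\eps$.
\begin{enumerate}
\item[(i)] There is $t_0\le t$ such that $c\le4\eps$ on $[t_0,t]$, $\int_{t_0}^t\gamma\le4\eps$, and $\|s(t_0)-e_p\|_1\le9\eps$ for some $p\in\{\vo,\vz\}$. If $s_{\vz}(t)\le1/2$, then $p=\vo$.
\item[(ii)] Let $q$ be a vertex with $s_q(t)\ge1/4$. At time $t$, every edge not incident to $q$ has weight zero. Also, $\rho_{\vo}=0$ unless $q=\vo$, and $\rho_{\vz}=\kappa=0$ unless $q=\vz$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $t_0$ be the supremum of the times in $[0,t]$ at which $\rho_{\vo}+\rho_{\vz}>0$, or $0$ if there are none. On $[t_0,t]$ we have $\dot c=\gamma$ and $c\ge0$, which gives the first two bounds. The third follows from \eqref{eq:active} by continuity, or from $s(0)=e_{\vo}$. No edge leaves $\vz$, so $\dot s_{\vz}\ge-2\gamma$. Thus $p=\vz$ implies $s_{\vz}(t)\ge1-17\eps>1/2$.

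(ii) On $[t_0,t]$, the first line of \eqref{eq:active} shows that an edge leaving a vertex $p$ can have positive weight only if $s_p\ge-3\eps$. So $\dot s_p\ge-2\gamma$ while $s_p<-9\eps$, and hence $s_p(t)\ge-17\eps$ for every vertex $p$. The edge terms preserve the sum of the coordinates of $s$, so $\sum_ps_p(t)\le1+(9+8r)\eps$. If an edge not incident to $q$ had positive weight at time $t$, then the coordinates of $s$ at its two ends would sum to at least $1-5\eps$. This would give
\[
 s_q(t)\le\bigl(9+8r+5+17(r-3)\bigr)\eps<25r\eps=\tfrac18,
\]
a contradiction. The claims about $\rho_{\vo}$, $\rho_{\vz}$, and $\kappa$ follow directly from \eqref{eq:active}.
\end{proof}

It follows that the token cannot cross an edge at small cost without completing the flow of its label.

\begin{lemma}[Contents of the register]\label{lem:register}
If $c(t)\le4\eps$, $s_{\vz}(t)\le1/2$, and $s_q(t)\ge1/2$, then $x(t)\in X_q$.
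\end{lemma}

\begin{proof}
Take $t_0$ from Lemma~\ref{lem:localization}(i), so that $\|s(t_0)-e_{\vo}\|_1\le9\eps$. We prove that $s_q(t_1)\ge1/2$ implies $x(t_1)\in X_q$, for all $t_1\in[t_0,t]$ and all vertices $q$. We use strong induction on $\lfloor8(t_1-t_0)\rfloor$.

The case $q=\vo$ is trivial. For $q\ne\vo$ we have $s_q(t_0)<1/4$. Let $t'$ be the last time in $[t_0,t_1]$ with $s_q=1/4$, and let $t''\le t_1$ be the first time after $t'$ with $s_q=1/2$. By Lemma~\ref{lem:localization}(ii), on $[t',t_1]$ the register is moved only by labels of edges incident to $q$, and also by $\chi$ if $q=\vz$. These flows preserve $X_q$, so it suffices to show that $x(t'')\in X_q$.

Let $\Lambda\le1$ be the total weight of the edges entering $q$. Since $\dot s_q\le\Lambda+2\gamma$,
\begin{equation}\label{eq:work}
 \int_{t'}^{t''}\Lambda\ge\frac14-8\eps>\frac18.
\end{equation}
Let $t^*$ be the infimum of the times in $[t',t'']$ at which $\Lambda>0$. Then $t^*<t_1-1/8$ and $s_q(t^*)\le1/4+8\eps$. By \eqref{eq:active} and continuity, some edge $(p,q)$ satisfies $s_p(t^*)+s_q(t^*)\ge1-5\eps$. Thus $s_p(t^*)\ge1/2$, and the induction hypothesis gives $x(t^*)\in X_p$.

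For as long as $s_p\ge1/4$ on $[t^*,t'']$, Lemma~\ref{lem:localization}(ii) applies to both $p$ and $q$. It shows that $(p,q)$ is the only edge that can have positive weight, and that $\rho_{\vz}=\kappa=0$. Consequently $\dot s_p+\dot s_q\ge-4\gamma$, and
\[
 s_p\ge1-5\eps-16\eps-s_q\ge\frac12-21\eps>\frac14.
\]
By continuity, this holds on all of $[t^*,t'']$. On that interval the register follows only the flow of $\psi_{pq}$, and by \eqref{eq:work} it does so for a total time greater than $\eps$. Now \eqref{eq:edge} gives $x(t'')\in X_q$.
\end{proof}

At large cost we have no control of the register beyond $x\in X$. The last lemma shows that such states have $y=0$.

\begin{lemma}\label{lem:terminal}
If $y(t)\ne0$, then $c(t)\le2\eps$ and $x(t)\in K^+$.
\end{lemma}

\begin{proof}
Choose $i$ with $y_i(t)>0$. Since $y_i(0)=0$, there are times in $[0,t]$ at which $\mu_i>0$. Let $t_1$ be their supremum. On $[t_1,t]$, the coordinate $y_i$ is nonincreasing, hence positive, and so $\dot y_i=-\gamma$. By the last line of \eqref{eq:active} and continuity,
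\[
 \int_{t_1}^t\gamma\le y_i(t_1)\le2\eps-c(t_1),\qquad\|s(t_1)-e_{\vz}\|_1\le4\eps.
\]
Since $\dot c\le\gamma$ and $\dot s_{\vz}\ge-2\gamma$, we obtain $c(t)\le2\eps$ and $s_{\vz}(t)\ge1-8\eps$.

Let $t_2$ be the last time before $t$ at which $c=4\eps$ or $s_{\vz}=1/2$. It exists because $s_{\vz}(0)=0$. On $[t_2,t]$ we have $c\le4\eps$ and $s_{\vz}\ge1/2$. The only edge incident to $\vz$ has label $0$. By Lemma~\ref{lem:localization}(ii), on this interval $\rho_{\vo}=0$, and the register follows only the flow of $\chi$, at rate $\rho_{\vz}+\kappa$.

If $c(t_2)=4\eps$, then $\int_{t_2}^t\rho_{\vz}\ge2\eps$, so $x(t)=x^\circ\in K^+$ by \eqref{eq:small}. If instead $s_{\vz}(t_2)=1/2$, then Lemma~\ref{lem:register} gives $x(t_2)\in K^+$, and the flow of $\chi$ preserves $K^+$.
\end{proof}

It remains to assemble the example.

\begin{proof}[Proof of Theorem~\ref{thm:fractal}]
By Lemma~\ref{lem:reachable}, we can apply Lemma~\ref{lem:reduction}(ii) to the family \eqref{eq:family}. This gives a full-dimensional polytope $P=\{w:\langle\nu_j,w\rangle\le b_j\text{ for all }j\}$ in $\R^d$, where
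\[
 d=3+(r+1+4m)=8\ell+4m+8,
\]
together with its unique minimal set $A$ for $V=\R e_1$. Put $\phi(w):=\max\{0,\max_j(\langle\nu_j,w\rangle-b_j)\}$. The summands \eqref{eq:summands} have $J=\phi$, plateau $P$, and $a_1=-a_2=e_1$. Theorem~\ref{thm:structure}(a) now gives (a).

By Lemma~\ref{lem:register}, every reachable state with $(s,c)$ near $(e_{\vh},0)$ has $x\in K$. Since $K$ is closed, this and Lemma~\ref{lem:reachable} give
\[
 S\cap\{s=e_{\vh},\ c=0,\ y=0\}=\{(e_{\vh},0)\}\times K\times\{0\}.
\]
Fixing in addition the first three coordinates of $\R^d$ at a point of $O$ proves (b).

Since $K^+$ is closed, Lemmas~\ref{lem:reachable} and~\ref{lem:terminal} give
\[
 W\times K^+\times W'\subseteq S\subseteq\{y=0\}\cup\{x\in K^+\}.
\]
The subspace $\{y=0\}$ has dimension $r+1+2m$. Both the left side and $\{x\in K^+\}$ have dimension $r+1+2m+\dim_HK^+$. By \eqref{eq:Kplus} and Lemma~\ref{lem:reduction}(ii),
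\[
 \dim_HA=3+\dim_HS=r+2m+5+\dim_HK,
\]
which is (c).

Finally, let $\delta\in(0,1/2]$ and $\varrho:=2^{-1/\delta}\le1/4$. The maps $\xi\mapsto\varrho\xi$ and $\xi\mapsto\varrho\xi+1-\varrho$ generate a Cantor set $K\subset\R$ of dimension $\delta$. Here $\ell=2$ and $m=1$, so $d=28$ and $\dim_HA=27+\delta$. By (b), an affine section of $A$ has infinitely many connected components, so $A$ is not definable in any o-minimal structure.
\end{proof}

\section{Concluding remarks}\label{sec:discussion}

For convex summands and $\sum_k\alpha_k^2<\infty$, almost sure convergence is a classical consequence of the Robbins--Siegmund theorem \cite{RS}. Theorem~\ref{thm:structure} completes the picture for convex piecewise-affine summands with a compact plateau and $\alpha_k=o(1/\log k)$. A run converges almost surely if $V=\{0\}$ or $\sum_k\alpha_k^2<\infty$, and otherwise it almost surely fails to converge. In particular, the accumulation set $[-1,1]$ found in \cite{Kong} does not depend on the block stepsizes or the selector used there.

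The fractal in Theorem~\ref{thm:fractal} is determined by one polytope and one direction. It is not a discretization effect, since all stepsizes satisfying \eqref{eq:steps} produce the same set. We do not claim that it survives perturbation of the polytope, because the construction uses exact relations among the facet normals.

We have not tried to minimize the dimension. By the two theorems, the least $d$ for which a minimal set can fail to be definable lies between $3$ and $28$, and we do not know its value.

\begin{thebibliography}{99}

\bibitem{AMP}
E.~Asarin, O.~Maler, and A.~Pnueli.
Reachability analysis of dynamical systems having piecewise-constant derivatives.
\emph{Theoret. Comput. Sci.}, 138:35--65, 1995.

\bibitem{BL}
H.~D. Block and S.~A. Levin.
On the boundedness of an iterative procedure for solving a system of linear inequalities.
\emph{Proc. Amer. Math. Soc.}, 26:229--235, 1970.

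\bibitem{BP}
J.~Bolte and E.~Pauwels.
Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning.
\emph{Math. Program.}, 188:19--51, 2021.

\bibitem{Brezis}
H.~Br\'ezis.
\emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}.
North-Holland, 1973.

\bibitem{Camuto}
A.~Camuto, G.~Deligiannidis, M.~A. Erdogdu, M.~G\"urb\"uzbalaban, U.~\c{S}im\c{s}ekli, and L.~Zhu.
Fractal structure and generalization properties of stochastic optimization algorithms.
arXiv:2106.04881, 2021.

\bibitem{CS}
E.~Chzhen and S.~Schechtman.
On convergence rates of subgradient descent on semialgebraic functions.
arXiv:2604.17060, 2026.

\bibitem{DD}
A.~Daniilidis and D.~Drusvyatskiy.
Pathological subgradient dynamics.
\emph{SIAM J. Optim.}, 30:1327--1338, 2020.

\bibitem{DI}
P.~Dupuis and H.~Ishii.
On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications.
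\emph{Stochastics Stochastics Rep.}, 35:31--62, 1991.

\bibitem{Falconer}
K.~Falconer.
\emph{Fractal Geometry: Mathematical Foundations and Applications}.
Wiley, second edition, 2003.

\bibitem{Hoffman}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{J. Res. Nat. Bur. Standards}, 49:263--265, 1952.

\bibitem{Hutchinson}
J.~E. Hutchinson.
Fractals and self similarity.
\emph{Indiana Univ. Math. J.}, 30:713--747, 1981.

\bibitem{Kliemann}
W.~Kliemann.
Recurrence and invariant measures for degenerate diffusions.
\emph{Ann. Probab.}, 15:690--707, 1987.

\bibitem{Kong}
W.~Kong.
A mini-batch counterexample to last-iterate convergence in definable optimization.
arXiv:2608.19074, 2026.

\bibitem{KV}
P.~Krej\v{c}\'{\i} and A.~Vladimirov.
Lipschitz continuity of polyhedral Skorokhod maps.
\emph{Z. Anal. Anwend.}, 20:817--844, 2001.

\bibitem{LaiSong}
L.~Lai and M.~Song.
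On the diameter of subgradient sequences in o-minimal structures.
arXiv:2511.06868, 2025.

\bibitem{Oikhberg}
T.~Oikhberg.
Products of orthogonal projections.
\emph{Proc. Amer. Math. Soc.}, 127:3659--3669, 1999.

\bibitem{Prokhorov}
Yu.~V. Prokhorov.
Convergence of random processes and limit theorems in probability theory.
\emph{Theory Probab. Appl.}, 1:157--214, 1956.

\bibitem{RZ}
R.~R\'ios-Zertuche.
Examples of pathological dynamics of the subgradient method for Lipschitz path-differentiable functions.
\emph{Math. Oper. Res.}, 47:3184--3206, 2022.

\bibitem{RS}
H.~Robbins and D.~Siegmund.
A convergence theorem for non negative almost supermartingales and some applications.
In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.

\end{thebibliography}

\end{document}
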